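# Generic Identification of Stationary Latent Variables via the Markov Property Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstationary time series is often modeled as a nonlinear mixture of a stationary Markov block and a block driven by hidden environments. Existing guarantees recover the stationary block by fitting the whole generative model. We study what follows from asking only that an encoder have a Markov output. We assume lag-one dynamics in equilibrium, a full-rank environment chain with overlapping emissions, and encoders that read one observation at a time. The mixing and the encoder are arbitrary measurable maps.

For a dense $G_\delta$ set of smooth stationary transitions on a cube, every Markov feature is either pure noise, or determines the entire stationary block and ignores the environments. For every ergodic transition with a square-integrable density and almost every environment matrix, the most predictive Markov features recover the dynamic part of the block, provided the observation determines it.

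We also find the exact time-scale threshold up to which, for all transitions, a Markov feature must be independent of the current environment. Strictly below it, for diagonalizable environment matrices, we prove a dimension-free stability bound with the optimal exponent.

## 1 Introduction

A forecaster facing distribution shifts should keep the dependencies that are stable and update the rest. This is hard when nobody records when the shifts occur. Li et al. (2024) model the problem with two latent blocks. The stationary block is a Markov chain, and the nonstationary block is emitted by a hidden chain of environments. They observe that memory distinguishes the two: given the last step, only the nonstationary block still depends on the step before.

Their identification argument compares two invertible generative models with the same observed law, as do related results for regime switching (Hälvä and Hyvärinen, 2020; Song et al., 2023, 2024; Balsells-Rodas et al., 2026). To extract the stable part, one must therefore first model everything that changes. Appendix A discusses related work.

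We ask whether memory can do the job by itself. Suppose an encoder, trained with no decoder and no model of the environments, outputs a Markov chain. Must it have found the stationary block?

A noisy reading of a persistent environment is not Markov, because older readings help to remove the noise. But the encoder also sees the stationary block, and can use its correlations to cancel those of the environment. This cancellation does occur: we construct a feature that is exactly i.i.d. and still depends on the environment.

We prove three things for lag-one dynamics, full-rank switching and overlapping emissions.

- **Generic transitions.** A Markov feature recovers all of the stationary block or none of it, and ignores the environments (Theorem 3.1).
- **Given transitions.** Cancellation is impossible under a time-scale, non-resonance or reversibility condition (Theorem 3.2). With a square-integrable transition density, predictive power then singles out the dynamic part of the block (Theorem 3.3).
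- **Sharpness.** The time-scale condition is optimal, and so is the exponent in its quantitative version for diagonalizable switching (Theorems 3.4 and 3.5).

## 2 Problem Setup

### 2.1 Data Generation Process

All variables take values in standard Borel spaces. We observe
$$x_t=g(z_t),\qquad z_t=(z_t^s,z_t^e),$$
where $g$ is measurable and need not be injective.

The stationary block $z^s$ is a stationary first-order Markov chain with marginal law $m$ and transition operator $K$ on $L^2(m)$. The environment $e$ is an independent stationary Markov chain on $\{1,\dots,E\}$, $E\ge2$, with transition matrix $A$ and marginal probabilities $\pi_j>0$. Given both chains, the $z_t^e$ are independent with laws $\mu_{e_t}$. Independent observation noise can be included in $z_t^e$.

Let $K_0$ be the restriction of $K$ to mean-zero functions. The two time scales are measured by
$$\rho=\|K_0\|,\qquad \lambda=\min\{|\alpha|:\alpha\text{ is an eigenvalue of }A\}.$$

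### 2.2 Markov Features for Nonstationary Forecasting

A *feature* is a process $y_t=\psi(x_t)$ with $\psi$ measurable. Write $P_y$ for its marginal law. On $L^2(P_y)$, set $T_nf(y_0)=\mathbb E[f(y_n)\mid y_0]$ and $T=T_1$. Define
$$\Delta(y)=\sup_{a,b\ge1}\|T_{a+b}-T_aT_b\|,\qquad \mathcal I(y)=\|T\|_{\mathrm{HS}}^2 .$$
Both depend only on the law of $y$. The first is the defect in the Chapman–Kolmogorov equations. The second measures predictive power: it is one plus the $\chi^2$-information between $y_0$ and $y_1$. Likewise $\mathcal I(z^s)=\|K\|_{\mathrm{HS}}^2$.

We call $y$ a **Markov feature** if $\Delta(y)=0$. Every feature that is a first-order Markov chain qualifies. Our conclusions use three notions.

- The **leakage** $\ell(y)$ is the squared maximal correlation between $y_t$ and $e_t$. It vanishes exactly when they are independent.
- A feature is **shift-proof** if, for every $j$ and $f$, setting $e_1=j$ gives $\mathbb E[f(y_1)\mid z_0]=Tf(y_0)$ almost surely. Then $y$ is the same stationary Markov chain under every deterministic sequence of environments.
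- The **dynamic part** of a stationary process $v$ at time $t$ is the $\sigma$-field generated by all $\mathbb E[f(v_{t\pm1})\mid v_t]$, modulo null sets. It is all of $v_t$ when distinct states have distinct transition laws.

## 3 Identification of Latent Variables

We use two assumptions on the environments.

- **A1 (Full Rank):** $A$ is invertible, that is, $\lambda>0$.
- **A2 (Overlap):** The environments cannot be split into two nonempty groups such that $\mu_i$ and $\mu_j$ are mutually singular whenever $i,j$ lie in different groups.

Under A2, no nonconstant function of $e_t$ is a function of $z_t^e$. Hence
$$\delta:=\inf\{\mathbb E\operatorname{Var}(\phi(e_t)\mid z_t^e):\operatorname{Var}\phi(e_t)=1\}>0 .$$

### 3.1 Identification for Generic Transitions

Fix $n_s\ge1$ and $r\in\{0,1,\dots,\infty\}$. Let $\mathcal K$ be the set of strictly positive $C^r$ transition densities on $[0,1]^{n_s}$ that preserve the uniform law $m$. We give it the $C^r$ topology.

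**Theorem 3.1 (Block-wise identifiability from the Markov property).** *There is a dense $G_\delta$ set $\mathcal K_*\subset\mathcal K$ with the following property. Let the transition of $z^s$ lie in $\mathcal K_*$. For every environment model satisfying A1–A2 and every $g$, each Markov feature $y$ is of one of two kinds:*

1. *$y$ is i.i.d. and independent of the processes $z^s$ and $e$.*
2. *$z_t^s$ is almost surely a function of $y_t$, the variables $y_t$ and $e_t$ are independent given $z_t^s$, and $y$ is shift-proof.*

For these transitions, any temporal dependence in a Markov feature certifies that the whole stationary block has been recovered.

**Proof Sketch.** For transitions that act invertibly on a space of polynomials and vanish on its complement, the Chapman–Kolmogorov equations extend to lag zero. This leaves finitely many candidate subspaces, and a small rotation of the transition removes all but two. A compactness argument over all encoders at once gives the generic statement. See Appendix B.2.

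### 3.2 Identification for a Given Transition

**Theorem 3.2 (Markov features do not leak the environment).** *Assume A1, A2 and at least one of the following.*

- ***A3 (Slow Environments):*** *$\rho\le\lambda$.*
- ***A4 (No Resonance):*** *$K$ is compact, and no ratio of two eigenvalues of $A$, equal or not, is an eigenvalue of $K_0$.*
- ***A5 (Reversibility):*** *$K=K^*$.*

*Then every Markov feature has $\ell(y)=0$. Under A5 it is also shift-proof. If $K$ is compact and ergodic, then A1 and A4 hold for Lebesgue-almost every stochastic matrix $A$.*

**Theorem 3.3 (The most predictive Markov features).** *Make the assumptions of Theorem 3.2, and let $K$ have a density $k\in L^2(m\otimes m)$. Every Markov feature satisfies*
$$\mathcal I(y)\le\mathcal I(z^s).$$
*Equality holds if and only if $y_t$ determines the dynamic part of $z_t^s$. In that case $y$ and $z^s$ have the same dynamic part, and $y$ is shift-proof.*

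The bound is attained whenever $x_t$ determines that dynamic part, for example when $g$ is injective.

**Proof Sketch.** Each of A3–A5 lets us combine positive lags so as to reproduce functions of the environment at lag zero. The feature must then read such a function either exactly or not at all, and overlap excludes an exact reading. Once the leakage vanishes, $\mathcal I(z^s)-\mathcal I(y)$ is a squared distance. See Appendices B.3 and B.4.

### 3.3 Stability and Sharpness

**Theorem 3.4 (Stability).** *Assume A1–A2, that $A$ is diagonalizable, and that $0<\rho<\lambda$. Every feature satisfies*
$$\ell(y)\le \frac{C_A}{\delta}\,\Delta(y)^{\gamma},\qquad \gamma=1-\frac{\log\lambda}{\log\rho},$$
*where $C_A$ depends only on the eigenvalues of $A$.*

The exponent is one minus the ratio of the two relaxation times. The bound does not involve the dimension, the mixing function or the complexity of the encoder.

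**Theorem 3.5 (The threshold and the exponent are optimal).** *Fix any environment chain with $0\le\lambda<1$ and any linearly independent $\mu_1,\dots,\mu_E$. Let $g$ be the identity.*

*(a) For each $\rho_0\in(\lambda,1)$, there are a stationary block with $\rho\le\rho_0$ and an i.i.d. feature with $\ell(y)>0$. If $A$ has a real eigenvalue of modulus $\lambda$, then $K$ can have finite rank.*

*(b) For each $\rho_0\in(0,\lambda)$, there are $c>0$ and a sequence of stationary blocks with $\rho=\rho_0$, with features satisfying $\Delta\to0$, $\ell>0$ and $\ell\ge c\Delta^\gamma$.*

**Proof Sketch.** The upper bound balances the cost of extrapolating from lag $n$ against the stationary correlation left at that lag. In the examples, the stationary block imitates the fastest environment mode, forever in (a) and for a finite time in (b). See Appendices B.5 and B.6.

### 3.4 Comparison with Existing Methods

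| Theory | No decoder | Unknown number of environments | Component-wise recovery |
|---|:-:|:-:|:-:|
| Hälvä and Hyvärinen (2020) | ✗ | ✗ | ✓ |
| Song et al. (2024) | ✗ | ✗ | ✓ |
| Li et al. (2024) | ✗ | ✗ | ✓ |
| Balsells-Rodas et al. (2026) | ✗ | ✓ | ✓ |
| This paper | ✓ | ✓ | ✗ |

Our feature need not extend to an invertible representation, have an independent complement, or have the right dimension.

We also avoid both variability conditions in Theorem 3.1 of Li et al. The first asks for an invertible matrix of mixed derivatives. That matrix has rank at most $E-1$, because the past enters only through a probability vector over environments. So the condition forces $\dim z_t^e<E$.

The second asks that two conditional laws differ on every non-null event not determined by $z_t^s$. As printed, it cannot hold for densities. Lyapunov's convexity theorem gives a set of values of $z_t^e$ with probability $1/2$ under both laws.

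### 3.5 Discussion of Assumptions

**Full Rank.** This cannot be omitted. If $A$ has equal rows and $g$ is injective, then $x$ itself is Markov.

**Overlap.** Positive emission densities suffice. If instead the emissions have disjoint supports and $g$ is injective, then $e_t$ is a Markov feature.

**Slow Environments.** If the environment stays put with probability at least $1-p$, then $\lambda\ge1-2p$. When $1-2p>\rho$ and $\delta>0$, Markov features have zero leakage even with infinitely many environments (Appendix B.3).

**No Resonance.** By Theorem 3.5(a), compactness of $K$ alone is not enough.

## 4 A Decoder-Free Objective

The theorems suggest maximizing the population objective
$$\mathcal L(y)=\mathcal I(y)-\beta\,\Delta(y)^\gamma .$$
Let $k_y$ be the density of $(y_0,y_1)$ with respect to $P_y\otimes P_y$. Let $R$ be the law of two consecutive steps when $z_1^s$ is drawn afresh from $m$ and all other mechanisms are unchanged.

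**Corollary 4.1.** *Make the assumptions of Theorem 3.4, and let $K$ have a density $k\in L^4(m\otimes m)$. There is $\beta_0$, depending only on $A,\pi,\delta,\|k\|_4$, such that the following holds for $\beta>\beta_0$. For every feature, the gap $\varepsilon=\mathcal I(z^s)-\mathcal L(y)$ satisfies*
$$\mathbb E_R\big(k(z_0^s,z_1^s)-k_y(y_0,y_1)\big)^2\le\varepsilon,$$
$$\sup_{|f|\le1}\mathbb E\big|\mathbb E[f(y_1)\mid z_0,e_1]-Tf(y_0)\big|^2\le2\varepsilon .$$
*The gap is zero exactly for the Markov features that determine the dynamic part of $z^s$.*

A feature with a small gap therefore forecasts itself almost as well as an oracle that knows the latent state and the next environment. The proof is in Appendix B.7.

## 5 Conclusion

Under full-rank switching and overlapping emissions, the Markov property generically identifies the stationary block, unless the feature is pure noise. For a given transition, it excludes leakage under explicit spectral conditions, with an optimal time-scale threshold. These are population results for lag-one dynamics and single-observation encoders. They do not recover individual components or environment labels.

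## References

- Allen, Parikh, Gottesman, Konidaris (2021). Learning Markov state abstractions for deep reinforcement learning. *NeurIPS*.
- Balsells-Rodas, Matsui, Mediano, Wang, Li (2026). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
- von Bünau, Meinecke, Király, Müller (2009). Finding stationary subspaces in multivariate time series. *Phys. Rev. Lett.* 103.
- Burke, Rosenblatt (1958). A Markovian function of a Markov chain. *Ann. Math. Statist.* 29.
- Granger, Morris (1976). Time series modelling and interpretation. *JRSS A* 139.
- Gurvits, Ledoux (2005). Markov property for a function of a Markov chain: a linear algebra approach. *Linear Algebra Appl.* 404.
- Hälvä, Hyvärinen (2020). Hidden Markov nonlinear ICA. arXiv:2006.12107.
- Hälvä et al. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.
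- Hulsman, Balsells-Rodas, Magliacane (2026). Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231.
- Li et al. (2024). Nonstationary time series forecasting via unknown distribution adaptation. arXiv:2402.12767.
- Lin, Zhu, Tan, Cui (2022). ZIN: When and how to learn invariance without environment partition? *NeurIPS*.
- Prinz et al. (2011). Markov models of molecular kinetics: generation and validation. *J. Chem. Phys.* 134.
- Rogers, Pitman (1981). Markov functions. *Ann. Probab.* 9.
- Sarason (1965). On spectral sets having connected complement. *Acta Sci. Math.* 26.
- Schell, Oberhauser (2021). Nonlinear independent component analysis for discrete-time and continuous-time signals. arXiv:2102.02876.
- Song et al. (2023). Temporally disentangled representation learning under unknown nonstationarity. arXiv:2310.18615.
- Song et al. (2024). Causal temporal representation learning with nonstationary sparse transition. *NeurIPS*.
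- Wu, Noé (2020). Variational approach for learning Markov processes from time series data. *J. Nonlinear Sci.* 30.
- Yao, Chen, Zhang (2022). Temporally disentangled representation learning. arXiv:2210.13647.

## Appendix A. Related Works

**Learning Stable Features.** Stationary subspace analysis compares time segments under linear mixing (von Bünau et al., 2009). Lin et al. (2022) show that invariant features cannot in general be learned without environment labels or further information. Allen et al. (2021) use the Markov property as a goal for representation learning. The score $\mathcal I$ is the VAMP-2 score of Wu and Noé (2020), and $\Delta$ is an operator form of the Chapman–Kolmogorov test (Prinz et al., 2011).

**Identifiability of Latent Variables.** Our model, and the idea that memory separates its blocks, come from Li et al. (2024). Yao et al. (2022) treat observed environments. Hälvä et al. (2021) and Schell and Oberhauser (2021) treat independent temporal sources. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) give recent results for switching models. These works identify complete models or invertible demixings.

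**Functions of Markov Chains.** Classical criteria for such a function to be Markov are due to Burke and Rosenblatt (1958), Rogers and Pitman (1981), and Gurvits and Ledoux (2005). Burke and Rosenblatt exploit the positivity of the two-step defect for reversible chains. Lemma B.1 obtains positivity without reversibility. It is related to the familiar fact that added white noise changes the order of an autoregression (Granger and Morris, 1976). Step 2 of Appendix B.2 uses Sarason's (1965) argument for semi-invariant subspaces.

## Appendix B. Identification Guarantees

### B.1 Extrapolation to Lag Zero

Write $s_t=z_t^s$ and $w_t=(s_t,e_t)$. On the complex space $H=L^2(m\otimes\pi)$, the chain $w$ has transition operator $Q=K\otimes A$.

Let $S$, $\Pi$ and $J$ be the orthogonal projections onto functions of $s$, functions of $e$, and constants. Then $S\Pi=\Pi S=J$. On $\operatorname{ran}\Pi\oplus\ker\Pi$ we have
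$$Q=A\oplus Q_1,\qquad Q_1=K_0\otimes A,\qquad\|Q_1\|\le\rho .$$

For a feature $y$, put
$$Nf=\mathbb E[f(y_0)\mid w_0],\qquad N_jf=Nf(\cdot,j),\qquad B=NN^*.$$
Then $N^*h=\mathbb E[h(w_0)\mid y_0]$ and $\ell(y)=\|(\Pi-J)N\|^2$. The ranges of $N$ and $B$ have the same closure. Being shift-proof means
$$KN_jf(s_0)=Tf(y_0)\quad\text{a.s., for all }j,f. \tag{1}$$

The $y_t$ are conditionally independent given $w$, so $T_n=N^*Q^nN$ for $n\ge1$. Thus
$$T_{a+b}-T_aT_b=N^*Q^a(I-B)Q^bN. \tag{2}$$
Since $y_0$ is a function of $z_0$, applying the definition of $\delta$ for each fixed $s_0$ gives
$$\langle h,(I-B)h\rangle=\mathbb E\operatorname{Var}(h(w_0)\mid y_0)\ge\mathbb E\operatorname{Var}(h(w_0)\mid z_0)\ge\delta\|(I-S)h\|^2. \tag{3}$$

Call an operator $B$ on $H$ **$\delta$-admissible** if:

- it is self-adjoint, with $0\le B\le I$;
- it preserves nonnegative functions, and $B1=1$;
- $I-B\ge\delta(I-S)$;
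- $BQ^a(I-B)Q^bB=0$ for all $a,b\ge1$.

By (2) and (3), every Markov feature gives such an operator. Let $\mathfrak A$ be the closure of $\operatorname{span}\{Q,Q^2,\dots\}$ in the weak operator topology.

**Lemma B.1.** *If $B$ is $\delta$-admissible with $\delta>0$, and $P\in\mathfrak A$ is an orthogonal projection, then*
$$PB=BPB=SPB.$$
*If also $P\ge\Pi$, then $\Pi B=J$.*

*Proof.* Take linear combinations and limits in $BQ^a(I-B)Q^bB=0$, first in one power and then in the other. This gives $BP(I-B)PB=0$, so $(I-B)^{1/2}PB=0$. Hence $PB=BPB$. The inequality $I-B\ge\delta(I-S)$ gives $PB=SPB$. If $P\ge\Pi$, then $\Pi B=\Pi SPB=JPB=J$. ∎

### B.2 Proof of Theorem 3.1

Let $V_d$ be the real polynomials of degree at most $d$ on the cube, and $V_d^0$ those of mean zero. Let $P_d$ be the orthogonal projection of $H$ onto the span of $V_d\otimes\mathbb R^E$. All operators in this proof are real.

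Call a subspace $\mathcal U\subset V_d^0$ *square-closed* if, for each $u\in\mathcal U$, the projection of $u^2$ onto $V_d^0$ lies in $\mathcal U$.

Call a transition *$d$-good* if it has these three properties:

- $K_0$ maps $V_d^0$ into itself and vanishes on its orthogonal complement.
- The restriction $C$ of $K_0$ to $V_d^0$ has simple, nonzero eigenvalues.
- No subspace $\mathcal N\ominus\mathcal M$, with $\mathcal M\subset\mathcal N$ both $C$-invariant, is square-closed, except $0$ and $V_d^0$.

**Step 1: for each $d_0\ge2$, the transitions that are $d$-good for some $d\ge d_0$ are dense.**

Approximate $k\in\mathcal K$ by a polynomial $p$ in the $C^r$ topology. Replace $p$ by
$$p-\int p\,ds-\int p\,ds'+\iint p\,ds\,ds'+1 .$$
This is still close to $k$, hence positive, and has uniform marginals. It has the first property for some $d\ge d_0$. A small perturbation of $C$ gives the second.

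Now $C$ has finitely many invariant subspaces, so there are finitely many differences $\mathcal U=\mathcal N\ominus\mathcal M$. Replacing $C$ by $OCO^{-1}$, with $O\in SO(V_d^0)$, replaces each $\mathcal U$ by $O\mathcal U$.

Fix a proper nonzero $\mathcal U$. Square-closedness of $O\mathcal U$ is a system of polynomial equations in $O$. It fails for some $O$: we can rotate $\mathcal U$ to contain a centered coordinate function $u$ but not $u^2-1/12$. Since $SO(V_d^0)$ is a connected analytic manifold, the solutions are nowhere dense. Some $O$ arbitrarily near the identity therefore gives the third property.

**Step 2: for a $d$-good transition and invertible $A$, every $\delta$-admissible $B$ with $\delta>0$ has $P_dB\in\{J,P_dS\}$.**

The operator $Q$ is invertible on $\operatorname{ran}P_d$ and zero on its orthogonal complement. By Cayley–Hamilton, $P_d\in\mathfrak A$.

Put $U=P_dB$. Lemma B.1 gives $U=BP_dB=SU$. Thus $U$ is self-adjoint, $BU=U$, and $U^2=P_dBU=U$. So $U$ is the orthogonal projection onto the span of $1$ and some $\mathcal U\subset V_d^0$.

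For $u\in\mathcal U$, Jensen's inequality gives $B(u^2)\ge(Bu)^2=u^2$. Both sides have the same mean, so they are equal. Hence $P_d(u^2)=U(u^2)$, and $\mathcal U$ is square-closed.

On $V_d$, the operators $Q$ and $B$ act as $K$ and $U$. Admissibility therefore gives
$$UC(I-U)C^b\,\mathcal U=0\qquad(b\ge0),$$
the case $b=0$ being trivial. The space $\mathcal N=\sum_{b\ge0}C^b\mathcal U$ is $C$-invariant. By the last display, so is $\mathcal M=(I-U)\mathcal N=\mathcal N\ominus\mathcal U$. Since $\mathcal U=\mathcal N\ominus\mathcal M$, goodness forces $\mathcal U=0$ or $\mathcal U=V_d^0$.

**Step 3: the exceptional transitions form a meager set.**

For integers $E,j\ge2$, let $\mathcal F_{E,j}$ consist of those $k\in\mathcal K$ for which there are a stochastic matrix $A$, a stationary vector $\pi$ and a $(1/j)$-admissible $B$ with
$$\min\Big\{\min_i\pi_i,\ |\det A|,\ \|P_j(B-J)P_j\|,\ \|P_j(B-S)P_j\|\Big\}\ge1/j. \tag{4}$$

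This set is closed. Indeed, let $k_n\to k$, with witnesses $(A_n,\pi_n,B_n)$. Regard all operators as acting on $L^2(m)^E$, where the norms defined by the $\pi_n$ are uniformly equivalent. Along a subsequence, $A_n\to A$, $\pi_n\to\pi$, and $B_n\to B$ in the weak operator topology.

The first three admissibility conditions pass to the limit. So does (4), since $P_j$ has finite rank. For the last condition, note that $Q_n\to Q$ in norm and $Q$ is compact. Hence $Q_n^bB_nh\to Q^bBh$ in norm for every $h$. Applying $I-B_n$, $Q_n^a$ and $B_n$ in turn gives weak, norm and weak convergence. Thus $BQ^a(I-B)Q^bBh=0$.

By Step 2, $\mathcal F_{E,j}$ contains no $d$-good transition with $d\ge j$. By Step 1, it is nowhere dense. The space $\mathcal K$ is open in a closed affine subspace of $C^r$, so Baire's theorem applies. Thus
$$\mathcal K_*=\mathcal K\setminus\bigcup_{E,j}\mathcal F_{E,j}$$
is a dense $G_\delta$.

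**Step 4: conclusion.**

Let $k\in\mathcal K_*$ and let $y$ be a Markov feature. If $B\notin\{J,S\}$, then for large $j$ the operator $B$ is $(1/j)$-admissible and satisfies (4). This is impossible.

If $B=J$, every $Nf$ is constant. Then $y$ is i.i.d. and independent of $w$.

If $B=S$, every $Nf$ depends only on $s$, so $y_0$ and $e_0$ are independent given $s_0$. By the equality in (3), every square-integrable function of $s_0$ is a function of $y_0$. In particular, $KN_jf(s_0)=QNf(w_0)$ equals its conditional expectation $Tf(y_0)$. This is (1). ∎

### B.3 Proof of Theorem 3.2

It suffices to find an orthogonal projection $P\in\mathfrak A$ with $P\ge\Pi$. Lemma B.1 then gives $(\Pi-J)B=0$, so $\ell(y)=0$.

We use a standard consequence of Runge's theorem. If $\zeta$ lies in the unbounded component of the resolvent set of $Q$, then $(\zeta-Q)^{-1}$ is a norm limit of polynomials in $Q$. Hence $Q(\zeta-Q)^{-1}\in\mathfrak A$.

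Let $\alpha_1,\dots,\alpha_E$ be the eigenvalues of $A$, with multiplicity.

**Under A3.** Define
$$q_{n,j}(\zeta)=\frac1n\sum_{l=1}^n(\zeta/\alpha_j)^l,\qquad p_n=1-\prod_{j=1}^E(1-q_{n,j}).$$
Then $p_n(0)=0$, and $p_n(A)=I$ by Cayley–Hamilton. Each $Q_1/\alpha_j$ is a contraction. By the mean ergodic theorem, $q_{n,j}(Q_1)$ converges strongly to an orthogonal projection $G_j$. These projections commute. So $p_n(Q)$ converges strongly to the orthogonal projection
$$I\oplus\Big(I-\prod_j(I-G_j)\Big)\ge\Pi.$$

**Under A4.** The operator $Q$ is compact, so its resolvent set is connected. Triangularizing $A$ shows that each nonzero spectral value of $Q_1$ has the form $\kappa\alpha_j$, with $\kappa$ an eigenvalue of $K_0$. None of these is an eigenvalue of $A$. Integrating over small circles around the eigenvalues of $A$ gives
$$\Pi=\frac1{2\pi i}\oint\zeta^{-1}Q(\zeta-Q)^{-1}\,d\zeta\in\mathfrak A. \tag{5}$$

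For the almost-everywhere claim, fix $\kappa\ne1$. The polynomial
$$\det(A\otimes I-\kappa I\otimes A)=\prod_{i,j}(\alpha_i-\kappa\alpha_j)$$
is nonzero at $A=I$. It therefore vanishes only on a null set of stochastic matrices, as does $\det A$. For compact ergodic $K$, the eigenvalues of $K_0$ are countable and differ from $1$. The claim follows.

**Under A5.** In the spectral representation of $K$, the operator $Q$ acts as $tA$, with $t\in[-1,1]$. Choose a complex $\omega$ outside all the lines $\alpha_j\mathbb R$. The ray $\{\epsilon\omega:\epsilon>0\}$ lies in the resolvent set, so $Q(Q-\epsilon\omega)^{-1}\in\mathfrak A$. This operator acts as
$$I+\omega\big((t/\epsilon)A-\omega\big)^{-1}.$$
These matrices are uniformly bounded. They vanish at $t=0$, and tend to $I$ as $\epsilon\to0$ for $t\ne0$. Thus $P=\mathbf 1_{\{t\ne0\}}(K)\otimes I$ lies in $\mathfrak A$, and $P\ge\Pi$.

By Lemma B.1, $PNf$ depends only on $s$. Hence $KN_jf$ does not depend on $j$, and $QN=Q^*N$. Equation (2) with $a=b=1$ now reads $(QN)^*(I-B)QN=0$. By (3), $QNf(w_0)$ is a function of $y_0$. This gives (1). ∎

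**Infinitely many environments.** Suppose $A=(1-p)I+pA'$ for a $\pi$-preserving Markov operator $A'$, and $1-2p>\rho$. The spectra of $A$ and $Q_1$ lie in the disjoint discs $|\zeta-(1-p)|\le p$ and $|\zeta|\le\rho$. Formula (5) holds with a circle around the first disc. Lemma B.1 does not use finiteness of $E$, so $\ell(y)=0$ whenever $\delta>0$.

### B.4 Proof of Theorem 3.3

The true two-step law has density $k(s_0,s_1)$ with respect to the law $R$ of Section 4. By Theorem 3.2, $y_t$ has law $P_y$ in every environment. So $(y_0,y_1)$ has law $P_y\otimes P_y$ under $R$. Therefore $k_y=\mathbb E_R[k\mid y_0,y_1]$, and
$$\mathcal I(z^s)-\mathcal I(y)=\mathbb E_R(k-k_y)^2\ge0. \tag{6}$$

Suppose $y_t$ determines the dynamic part of $s_t$. The singular value expansion of $k$ involves only functions in the ranges of $K$ and $K^*$. So $k(s_0,s_1)$ is a function of $(y_0,y_1)$ under $R$, and (6) vanishes. The same expansion shows that the dynamic part is itself a Markov chain. Hence the bound is attained when $x_t$ determines it.

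Conversely, suppose $k(s_0,s_1)=k_y(y_0,y_1)$ almost surely under $R$. Fix $i,j$ with $A_{ij}>0$. Multiply by $f(y_1)$ and integrate over $z_1\sim m\otimes\mu_j$. This gives
$$KN_jf(s_0)=Tf(y_0)\quad\text{a.s. on }\{e_0=i\}.$$
Every $i$ has such a $j$, so $Tf(y_0)$ is a function of $w_0$. It is also a function of $y_0$, so by (3) it depends on $s_0$ alone. Every $j$ has such an $i$, and $s_0$ is independent of $e_0$. This proves (1).

Next multiply by $u(s_1)$, with $u\in L^2(m)$, and integrate in the same way. On $\{e_0=i\}$ we obtain
$$Ku(s_0)=Tf(y_0),\qquad f=\mathbb E[u(s_1)\mid y_1=\cdot\,,\,e_1=j].$$
Both sides are functions of $s_0$, so the identity holds almost surely.

The one-step forecasts of $s$ and of $y$ thus form the same set of random variables. Reversing time gives the same conclusion for backcasts. Hence the dynamic parts coincide. ∎

### B.5 Proof of Theorem 3.4

By (2), $\Delta\le1$. By Theorem 3.2, we may assume $\Delta>0$. Let $n\ge1$ be the least integer with $\rho^{2n}\le\Delta$.

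Let $q_j$ be the Lagrange polynomials of the distinct eigenvalues $\alpha_j$ of $A$. Let $c$ be the sum of the moduli of all their coefficients. Set
$$p(\zeta)=\sum_j(\zeta/\alpha_j)^nq_j(\zeta),\qquad \tau=c\lambda^{-n}\sqrt\Delta .$$
Then $p(0)=0$, $p(A)=I$, and $\|p(Q_1)\|\le c(\rho/\lambda)^n\le\tau$. So $\|p(Q)-\Pi\|\le\tau$.

The moduli of the coefficients of $p$ sum to at most $c\lambda^{-n}$. By (2),
$$\|N^*p(Q)(I-B)p(Q)N\|\le\tau^2 .$$
Put $\sigma=\|(I-B)^{1/2}\Pi N\|$. Expanding $p(Q)$ around $\Pi$ gives $\sigma^2\le2\tau^2+2\sigma\tau$, so $\sigma\le3\tau$. By (3), $\delta\ell(y)\le\sigma^2$.

Finally, $\rho^{2(n-1)}\ge\Delta$ and $\lambda=\rho^{1-\gamma}$ give $\lambda^{2(n-1)}\ge\Delta^{1-\gamma}$. Hence $\delta\ell(y)\le9c^2\lambda^{-2}\Delta^\gamma$. ∎

### B.6 Proof of Theorem 3.5

Let $A\Phi=\alpha\Phi$, where $\alpha=\lambda\omega$ and $|\omega|=1$, with $\omega$ real if $\alpha$ is. Scale $\Phi$ so that $\phi=\operatorname{Re}\Phi\ne0$. Since $\alpha\ne1$, the function $\Phi$ has mean zero.

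Linear independence provides bounded real functions $\chi_i$ with $\int\chi_i\,d\mu_j=\mathbf 1_{i=j}$. Let $M(s,i)$ be real with $|M|\le c_0:=1/\sum_i\|\chi_i\|_\infty$. Draw a sign $y_t$ with mean $\sum_iM(s_t,i)\chi_i(z_t^e)$. Given $(s,e)$, these signs are independent with means $M_t=M(s_t,e_t)$.

To make the encoder deterministic, append to the stationary state a uniform variable redrawn at each step. This changes neither $\rho$ nor the rank of $K$. It remains to choose $s$ and $M$.

**Part (a).** Let $\mathbb G$ be the unit circle, or $\{\pm1,\pm i\}$ if $\alpha$ is real. Put $q=\lambda/\rho_0<1$. Generate $s_t=(\eta_t,b_t,\xi_t)$ as follows.

- With probability $\rho_0$, set $\eta_t=\xi_{t-1}$. Otherwise draw $\eta_t$ uniformly from $\mathbb G$.
- With probability $q$, set $b_t=0$ and $\xi_t=\omega\eta_t$. Otherwise set $b_t=1$ and draw $\xi_t$ uniformly from $\mathbb G$.

The chain restarts from equilibrium with probability $1-\rho_0$, so $\rho\le\rho_0$. It is finite when $\alpha$ is real.

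Let $\mathcal G_t$ be generated by $(\eta_t,e_t)$ and the states $w_{t'}$ with $t'<t$. Define
$$v_t=\Phi(e_t)+\xi_t,\qquad W_t=\frac{b_t}{1-q}\Big(1-2\operatorname{Re}\big(\Phi(e_t)\bar\xi_t\big)\Big).$$
A uniform $\xi\in\mathbb G$ has $\mathbb E\xi=\mathbb E\xi^2=0$. Therefore
$$\mathbb E[v_t\mid w_{t-1}]=\alpha v_{t-1},\qquad\mathbb E[W_t\mid\mathcal G_t]=1,\qquad\mathbb E[W_tv_t\mid\mathcal G_t]=0 .$$

Take $M_t=\theta W_t\operatorname{Re}\mathbb E[v_t\mid\mathcal G_t]$. This is a function of $w_t$, bounded by $c_0$ for small $\theta>0$. It satisfies $\mathbb EM_t=0$ and
$$\mathbb E[M_t\mid w_{t'}]=\theta\operatorname{Re}(\alpha^{t-t'}v_{t'})\quad(t'<t),\qquad \mathbb E[M_tv_t\mid\mathcal G_t]=0 .$$

Consider $\mathbb E[M_{t_1}\cdots M_{t_n}]$ with $t_1<\dots<t_n$ and $n\ge2$. Apply the first identity to the last factor, and then the second identity at time $t_{n-1}$. The result is zero. Thus every nonempty product of distinct $y_t$ has mean zero, and $y$ is i.i.d. Yet $\mathbb E[y_t\mid e_t]=\theta\phi(e_t)$ is not constant.

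**Part (b).** Put $c_n=\mathbb E[\phi(e_0)\phi(e_n)]=O(\lambda^n)$. Fix $L\ge1$.

For each $n\le L$, take an independent delay line of signs $(b^n_{t,0},\dots,b^n_{t,n})$. Here $b^n_{t,0}$ is fresh and uniform, and $b^n_{t+1,j+1}$ is $b^n_{t,j}$ times an independent sign of mean $\rho_0$. Let $s_t$ collect these lines.

The operator $K$ sends a product of $j$ distinct coordinates either to zero or to $\rho_0^j$ times the shifted product. Distinct products have distinct shifts, so $\rho=\rho_0$.

Set $a_n=\theta\sqrt{|c_n|\rho_0^{-n}}$ and
$$M_t=\theta\phi(e_t)+\sum_{n\le L}a_n\big(b^n_{t,0}-\operatorname{sgn}(c_n)\,b^n_{t,n}\big).$$
Then $|M_t|=O\big(\theta(\lambda/\rho_0)^{L/2}\big)$. So we may take $\theta^2=c'(\rho_0/\lambda)^L=c'\rho_0^{\gamma L}$, with $c'>0$ independent of $L$.

Among positive lags, line $n$ contributes covariance only at lag $n$, where it contributes $-\theta^2c_n$. On the one-dimensional space of mean-zero functions, $T_n$ therefore equals $0$ for $n\le L$ and $\theta^2c_n$ for $n>L$. Hence
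$$\Delta=O(\theta^2\lambda^L)=O(\rho_0^L),\qquad \ell=\theta^2\,\mathbb E\phi(e_0)^2=c'\rho_0^{\gamma L}\,\mathbb E\phi(e_0)^2 .$$
Letting $L\to\infty$ proves the claim. ∎

### B.7 Proof of Corollary 4.1

Let $\pi_*=\min_j\pi_j$. When the two time steps are drawn independently, $k_y$ is the conditional expectation of $k(s_0,s_1)A_{e_0e_1}/\pi_{e_1}$ given $(y_0,y_1)$. Hence $\|k_y\|_4\le\|k\|_4/\pi_*$.

Let $h$ be the density of $(y_0,y_1)$ under $R$ with respect to $P_y\otimes P_y$. Then $h-1$ is the kernel of $N^*(\Pi-J)Q(\Pi-J)N$. This operator has rank below $E$ and norm at most $\ell$, so $\|h-1\|_2\le\sqrt E\,\ell$.

Since $\mathbb E_R[kk_y]=\mathcal I(y)$, we have
$$\mathcal E:=\mathbb E_R(k-k_y)^2=\mathcal I(z^s)-\mathcal I(y)+\int k_y^2(h-1)\,dP_y^{\otimes2}.$$
By Cauchy–Schwarz, the last term is at most $\sqrt E\,\pi_*^{-2}\|k\|_4^2\,\ell$.

Let $h_j$ be the density of $y_t$ given $e_t=j$ with respect to $P_y$. The definition of $\ell$ gives $\|h_j-1\|_2^2\le\ell/\pi_*$. For $|f|\le1$,
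$$\mathbb E[f(y_1)\mid z_0,e_1]-Tf(y_0)=\mathbb E_R[(k-k_y)f(y_1)\mid z_0,e_1]+T\big(f(h_{e_1}-1)\big)(y_0).$$
The law of $(z_0,e_1)$ is the same under $R$ as under the true law. So the mean square of this difference is at most $2\mathcal E+2E\ell/\pi_*$.

Now take
$$\beta_0=\frac{C_A}{\delta}\Big(\sqrt E\,\pi_*^{-2}\|k\|_4^2+E/\pi_*\Big).$$
Theorem 3.4 gives
$$\mathcal E+E\ell/\pi_*+(\beta-\beta_0)\Delta^\gamma\le\varepsilon.$$
Both bounds follow. Moreover, $\varepsilon=0$ forces $\Delta=0$, and Theorem 3.3 gives the final assertion. ∎
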